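# Learning Halfspaces from Inaccurate Supervision: One Informative Side of the Boundary Suffices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Labels collected in practice are often wrong in ways that depend on the instance. Efficient algorithms that match the risk of a halfspace under such noise usually restrict it point by point. We show that a condition on averages near the boundary is enough. Let the instances have any log-concave density, and let both sides of a halfspace $H$ have probability at least $\alpha$. Suppose that, at every width, one of the two layers adjacent to its boundary has mean observed label at least $\gamma$ in absolute value. The labels may otherwise be adversarial. For fixed $\alpha$ and $\gamma$, we match the observed risk of $H$ up to $\epsilon$ in time polynomial in the dimension $d$ and $1/\epsilon$. If the two layer means differ by at least $\gamma$ at every width, we find a list that contains an approximation of $H$. A number of accurate labels independent of $d$ then suffices for small true risk. For standard Gaussian instances, the exponent of $d$ in the first result is $O(\gamma^{-2}\log\frac{2}{\alpha\gamma})$. This exponent is optimal for statistical query algorithms, up to factors polylogarithmic in it.

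## 1 INTRODUCTION

Annotation errors are seldom spread evenly over the data. In bug detection, a reported defect is usually real, whereas a file marked as clean may hide a defect that is hard to find. Zhang, Zhao, Jiang and Zhou [20] study this situation. They assume that observed positive labels are accurate, and that the *hardness* of a positive instance, its probability of being missed, is uniformly bounded away from one. They close by asking for a method that handles instance-dependent noise in both classes.

Behind that question lies a more basic one: how much must be assumed about the noise for efficient learning with vanishing excess risk? For halfspaces, two extremes are understood. If every label is flipped with probability bounded below $1/2$, polynomial time suffices for balanced Gaussian halfspaces [6, 9]. If the labels are arbitrary, statistical query algorithms need complexity $d^{\Omega(1/\epsilon^2)}$ even in that case [8]. A real annotator may fit neither extreme, being right on average but always wrong on some kinds of instance.

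We show that the hardness has a specific source. Under a log-concave distribution, it can be hard to compete with a balanced halfspace only if, at some width, the labels average to nearly zero in the layers on *both* sides of its boundary. Our contributions are as follows.

- **Excess risk (Theorem 3).** If one of the two layers is biased by $\gamma$ at every width, we achieve excess observed risk $\epsilon$ in time $(d/\epsilon)^{K(\alpha,\gamma)}$. This covers, for example, flip probabilities up to $0.49$ in one class together with arbitrary labels in the other. For unrestricted labels, the theorem bounds the excess risk by the mass of the unbiased layers.
- **True risk (Theorem 4).** If the average flip rates of the two layers sum to at most $1-\gamma/2$ at every width, we output a list, of size independent of $d$, containing an approximation of the true halfspace. A few accurate labels select from it. The hardness may equal one on most positive instances.
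- **The exponent (Theorems 3 and 5).** For standard Gaussian instances, we determine the best exponent of $d$ for statistical query algorithms in the first problem, jointly in $\alpha$ and $\gamma$, up to polylogarithmic factors.

The upper bounds require a log-concave density and probability at least $\alpha$ on each side of the halfspace. The exponent $K(\alpha,\gamma)$ is large, and we do not optimize it.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 presents the algorithm, Section 5 proves the lower bound, and Section 6 concludes.

## 2 RELATED WORK

**Instance-dependent noise.** Menon et al. [17] treat noise that preserves the order of class probabilities, and [20] treats one-sided noise by importance weighting. Under Massart noise, where every flip probability is bounded below $1/2$, homogeneous halfspaces are efficiently learnable for isotropic log-concave marginals [9]. For general Gaussian halfspaces and constant noise, the statistical query exponent of $d$ is $\Theta(\log(1/\alpha))$ [6].

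Reliable learning [11] allows arbitrary labels on one side when the other is noise-free. For balanced Gaussian halfspaces, Diakonikolas, Ren and Zarifis [10] solve it in time quasi-polynomial in $1/\epsilon$. That objective nearly forbids one type of error and differs from ours.

**Adversarial noise.** Polynomial regression achieves excess risk $\epsilon$ with an exponent of $d$ that grows with $1/\epsilon$ [12]. Constant-factor approximations for log-concave marginals are due to Awasthi, Balcan and Long [2] for homogeneous halfspaces, and to Zheng [21] in general. Daniely [5] gives an approximation scheme on the sphere. Diakonikolas, Kane and Ma [7] give one for log-concave marginals, in time quasi-polynomial in $1/\epsilon$. At a fixed approximation factor, these guarantees leave constant excess risk when a constant fraction of the labels is wrong.

**Techniques we build on.** Localization to a band follows [2, 5]. Correcting a direction through moment tensors of a band, without being able to verify each step, is used for Gaussians in [6, 10]. Extracting a small subspace from such tensors by log-concave isoperimetry is due to [7]. Repeated use of the Poincaré inequality on polynomials appears in [15], and selection from a list by trusted data in [4]. Our lower bound uses the moment-matching framework of [8].

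The main new step is Theorem 1. When no low-degree statistic reveals the error in the current direction, one biased layer already forces a classifier built from that direction to be as good as $H$.

## 3 PRELIMINARIES

We observe independent pairs $(x,\hat y)\in\mathbb R^d\times\{\pm1\}$, where $d\ge2$ and the marginal $\mu$ has a log-concave density. Put $\eta(x)=\mathbb E[\hat y\mid x]$. We identify a classifier with the set $S$ on which it predicts $+1$. Its *observed risk*, the probability of disagreeing with $\hat y$, is

$$\widetilde R(S)=\Pr[\hat y=+1]-\mathbb E[\eta\mathbf 1_S].$$

If the true label $y$ is given by a halfspace $H$, the *true risk* is $R(S)=\mu(S\triangle H)$. We call $H$ *$\alpha$-balanced* if $\alpha\le\mu(H)\le1-\alpha$. Throughout, $\alpha,\gamma,\epsilon,\delta\in(0,1/2]$.

**Definition 1 (Boundary Layers).** For a balanced halfspace $H=\{w^*\cdot x\ge t\}$ with $\|w^*\|=1$, and a width $\rho>0$, let

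$$\Lambda_\rho^+=\{t\le w^*\cdot x<t+\rho\},\qquad \Lambda_\rho^-=\{t-\rho\le w^*\cdot x<t\}.$$

Both layers have positive mass. Their mean labels are $m_\rho^\pm=\mathbb E[\hat y\mid x\in\Lambda_\rho^\pm]$.

**Definition 2 (Ambiguous Mass and Jump).** A width $\rho$ is *ambiguous* if $|m_\rho^+|<\gamma$ and $|m_\rho^-|<\gamma$. The *ambiguous mass* of $H$ is

$$A_\gamma(H)=\sup_{\rho\text{ ambiguous}}\min\{\mu(\Lambda_\rho^+),\mu(\Lambda_\rho^-)\},$$

with value zero if no width is ambiguous. We say that $H$ has a *$\gamma$-jump* if $|m_\rho^+-m_\rho^-|\ge\gamma$ for all $\rho>0$.

*Remark 1.* Let $e_\rho^\pm$ be the probability, given $x\in\Lambda_\rho^\pm$, that $\hat y$ disagrees with $H$. Then $A_\gamma(H)=0$ if $\min\{e_\rho^+,e_\rho^-\}\le(1-\gamma)/2$ for all $\rho$. The better side may change with $\rho$. There is a $\gamma$-jump if $e_\rho^++e_\rho^-\le1-\gamma/2$ for all $\rho$.

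**Conventions.** The letters $C,c,C_0,c_0$ denote absolute positive constants, and $C,c$ may change between occurrences. In Section 4, any other "constant" is positive and depends only on $\alpha,\gamma$. We write $\phi$ for the standard normal density. Running time counts real arithmetic operations and matrix decompositions.

We use three known facts.

**(F1)** Projections and convex restrictions of log-concave distributions are log-concave. If the mean has norm at most $1$ and the covariance lies between $I/2$ and $2I$, every two-dimensional orthogonal projection has density

$$f(p)\le C_0e^{-c_0\|p\|}.\tag{1}$$

In particular, a slab of width $b$ has mass at most $Cb$. See [16] and [21, Section 2].

**(F2)** (Klartag [14].) For a log-concave $X\in\mathbb R^n$ and a polynomial $P$,

$$\operatorname{Var}P(X)\le C\log(n+1)\,\|\operatorname{Cov}X\|_{\rm op}\,\mathbb E\|\nabla P(X)\|^2 .$$

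**(F3)** Polynomials are dense in $L^1(e^{-c_0|z|}dz)$. For standard normal $z$, any $\tau$ and any $n$, the Chebyshev–Markov–Stieltjes construction gives a polynomial $q$ of degree at most $2n$ with

$$\mathbb E|q(z)-\mathbf 1_{z\ge\tau}|\le\lambda_n(\tau):=\min_{\deg p\le n,\ p(\tau)=1}\mathbb Ep(z)^2=\Big(\sum_{i\le n}h_i(\tau)^2\Big)^{-1},$$

where $h_i$ are the orthonormal Hermite polynomials [1, Chapter 2].

The problem is affine invariant. Whitening with $O(d^2)$ unlabeled instances achieves the normalization in (F1) with probability $0.9$, by Chebyshev's inequality and bounded fourth moments. We assume this normalization below, and skip the step when $\mu$ is standard Gaussian. An $\alpha$-balanced halfspace then has $|t|\le C/\sqrt\alpha$.

## 4 OUR APPROACH

We search for $w^*$ at decreasing scales. Section 4.1 shows that an inaccurate direction either gives a good classifier or leaves a detectable moment. Section 4.2 turns that moment into a constant number of possible corrections. Section 4.3 combines the two steps.

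### 4.1 Learning from a Trial Direction

Fix an $\alpha$-balanced $H=\{w^*\cdot x\ge t\}$. A *trial* is a triple $(w,\hat t,r)$ with $\|w\|=1$ and $0<r\le\sqrt2$. It is *valid* if $\|w-w^*\|\le r$ and $|\hat t-t|\le r$. It is *tight* if, in addition, $\|w-w^*\|>r/2$.

For a valid trial, write

$$w^*=\bar\sigma w+\sigma u,\qquad s=w\cdot x,\qquad z=u\cdot x,$$

where $u\perp w$ is a unit vector and $\sigma,\bar\sigma\ge0$. We have $\sigma\le r$. For a tight trial, also $\sigma\ge\|w-w^*\|/\sqrt2\ge r/3$.

Partition the space into slabs $B=\{i\kappa r\le s<(i+1)\kappa r\}$, $i\in\mathbb Z$. A slab is *central* if it meets $\{|s-\hat t|\le Jr\}$. The constants $\kappa\le1$ and $J\ge3$ will be chosen in Lemma 2. There are at most $N=2J/\kappa+2$ central slabs.

**Rewrite the Risk.** Let $\bar\eta$ equal $\bar\eta_B=\mathbb E[\hat y\mid B]$ on each slab $B$. Let $S_w$ be the union of the slabs with $\bar\eta_B>0$, which minimizes $\widetilde R$ among unions of slabs. With $D(A)=\mathbb E[(\eta-\bar\eta)\mathbf 1_A]$, we have

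$$\widetilde R(S_w)-\widetilde R(H)=D(H)-\Gamma,\tag{2}$$

where

$$\Gamma=\mathbb E\big[|\bar\eta|\mathbf 1_{S_w\triangle H}\big]\ge\sum_B|\bar\eta_B|\min\{\mu(B\cap H),\mu(B\setminus H)\}.\tag{3}$$

Thus $H$ pays for splitting biased slabs. The next lemma shows that the two boundary layers mostly occupy the same slabs.

**LEMMA 1.** *Let $M=1+\gamma/8$. There is a constant $a\le1$ such that every tight trial has the following properties, with $\rho=a\sigma$.*

*(i) The mass $\nu=\min\{\mu(\Lambda_\rho^+),\mu(\Lambda_\rho^-)\}$ is at least a constant times $r$.*

*(ii) Let $\Lambda$ be either layer and $\Lambda'$ the other. There is $\Lambda^\circ\subseteq\Lambda$ with $\mu(\Lambda^\circ)\ge(1-\gamma/8)\mu(\Lambda)$ and $\mu(B\cap\Lambda')\ge\mu(B\cap\Lambda^\circ)/M$ for every slab $B$.*

*For standard Gaussian $\mu$, both properties also hold with the* Gaussian parameters

$$M=e,\qquad a=1/U,\qquad U=2+\sqrt{2\ln(1/\alpha)}+\sqrt{2\ln(16/\gamma)},$$

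*and then $\nu\ge c\sigma\phi(t)/U$.*

PROOF. We work in the $(s,z)$-plane, with density $f$. Shifting $z$ by $a$ in the appropriate direction maps $\Lambda$ onto $\Lambda'$ and preserves every slab. For (ii), it therefore suffices that

$$f(s,z\pm a)\ge f(s,z)/M\quad\text{on }\Lambda^\circ.\tag{4}$$

By (1), there is a constant $\theta_0$ such that the convex set $\{f\ge\theta_0\}$ has mass at least $1-\alpha/2$. This set lies in a ball of constant radius, and its part on each side of $\partial H$ has area at least $\alpha/(2C_0)$. The inradius of a planar convex set is at least its area divided by its perimeter. So each part contains a disc of constant radius $b_0$. By convexity, $\{f\ge\theta_0\}$ contains a disc of radius $b_0$ centered at some $o\in\partial H$. If $a\le b_0/2$, each layer has mass at least $\theta_0b_0\rho$, which proves (i).

Next take $\theta_1\le\theta_0$ and $\beta\in(0,1)$. By (1), the part of $\Lambda$ where $f<\theta_1$ has mass at most $C\rho\sqrt{\theta_1}$. The set $Q=\overline\Lambda\cap\{f\ge\theta_1\}$ is convex and contains $o$. It lies in a ball whose radius $L_1$ depends only on $\theta_1$, so its area is at most $2L_1\rho$. Put

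$$\Lambda^\circ=\Lambda\cap\big(\beta o+(1-\beta)Q\big).$$

Then $\mu(\Lambda\setminus\Lambda^\circ)\le C\rho(\sqrt{\theta_1}+\beta L_1)$. Choose the constants $\theta_1$ and then $\beta$ so that this is at most $\gamma\theta_0b_0\rho/8$.

By convexity, each point of $\Lambda^\circ$ is the center of a disc of radius $b_1=\beta b_0$ on which $f\ge\theta_1$. For $a\le b_1$, log-concavity gives

$$f(s,z\pm a)\ge f(s,z)^{1-a/b_1}\theta_1^{a/b_1}\ge f(s,z)(\theta_1/C_0)^{a/b_1}.$$

Hence (4) holds for every sufficiently small constant $a$.

In the Gaussian case, let $\Lambda^\circ=\Lambda\cap\{|z|\le U-1\}$. On this set $a|z|+a^2/2\le1$, which gives (4). We can write $z=\sigma(w^*\cdot x)+\bar\sigma z'$, with $z'$ standard normal and independent of $w^*\cdot x$. Since $|t|\le\sqrt{2\ln(1/\alpha)}$,

$$\Pr[|z|>U-1\mid\Lambda]\le\Pr[|z'|>U-2-|t|]\le\gamma/8 .$$

Finally, $\phi$ varies by at most an absolute factor on $[t-\rho,t+\rho]$, so $\nu\ge c\rho\phi(t)$. $\square$

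We next approximate $H$ and its two translates by polynomials on the slabs. Set

$$\xi=\gamma\nu/(50M).$$

By Lemma 1, $\xi$ is at least a constant times $r$.

**LEMMA 2.** *There are constants $J,\kappa,k$ and a finite set $\mathcal Q$ of univariate polynomials of degree at most $k$, depending only on $\alpha,\gamma$, with the following property. For every tight trial and $t'\in\{t-\rho,t,t+\rho\}$, there are $q_B\in\mathcal Q$, of degree zero on non-central slabs, such that*

$$\sum_B\mathbb E\big[\mathbf 1_B\,|\mathbf 1_{w^*\cdot x\ge t'}-q_B(z)|\big]\le\xi .$$

*With the Gaussian parameters, $k=O(\gamma^{-2}\log\frac2{\alpha\gamma})$.*

PROOF. On non-central slabs, use the constant value of $\mathbf 1_{s\ge t}$. A disagreement with $\mathbf 1_{w^*\cdot x\ge t'}$ requires

$$|s-t|\le r(\|(s,z)\|+1).$$

Within the annulus $n\le\|(s,z)\|<n+1$, this event has mass at most $Cr(n+2)^2e^{-c_0n}$. On non-central slabs it forces $\|(s,z)\|\ge J-2$. These slabs therefore contribute at most $Cre^{-cJ}$, and we choose $J$ to make this at most $\xi/4$. Summing over all annuli also shows, for every valid trial, that

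$$\mu(H\triangle\{s\ge\hat t\})\le Cr.\tag{5}$$

On a central slab with left endpoint $s_B$, round $(t'-\bar\sigma s_B)/\sigma$ to the nearest point $\tau_B$ of $\kappa\mathbb Z$. Since $1-\bar\sigma\le r$ and $\sigma\ge r/3$, we have $|\tau_B|\le3(J+4+|t|)$. So $\tau_B$ ranges over a fixed finite set. On $B$, the indicators $\mathbf 1_{z\ge\tau_B}$ and $\mathbf 1_{w^*\cdot x\ge t'}$ differ only where $|w^*\cdot x-t'|\le2\kappa r$. This region has total mass at most $C\kappa r$.

For general $\mu$, use (F3) to approximate each of these finitely many steps within $\kappa$ in $L^1(e^{-c_0|z|}dz)$. By (1), the central slabs then contribute at most $C\kappa Jr$ in all. This is at most $\xi/4$ for a small constant $\kappa$.

For Gaussian $\mu$, we claim that for $n\ge20$,

$$\lambda_n(\tau)\le\bar\lambda(\tau):=\frac{C\phi(\tau)}{\sqrt n}+\frac{Ce^{-cn}}{1+\tau^2}.$$

Mehler's formula [19] reads $F(v):=\sum_iv^ih_i(\tau)^2=(1-v^2)^{-1/2}e^{v\tau^2/(1+v)}$. If $\tau^2\le n/5$, it gives

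$$\sum_{i\le n}h_i(\tau)^2\ge F(1-5/n)-e^{-4}F(1-1/n)\ge\big((10e)^{-1/2}-e^{-4}\big)\sqrt n\,e^{\tau^2/2}.$$

If $\tau^2>n/5$, the polynomial $(z/\tau)^j$ with $j=\lfloor n/20\rfloor$ gives $\lambda_n(\tau)\le(2j/\tau^2)^j\le4j2^{-j}/\tau^2$. This proves the claim.

Take the polynomials of degree at most $2n$ from (F3). The variables $s,z$ are independent, $\bar\lambda$ is $C$-Lipschitz, and $|\tau_B-(t'-\bar\sigma s)/\sigma|\le4\kappa$ on $B$. The central slabs thus contribute at most

$$\mathbb E\,\bar\lambda\Big(\frac{t'-\bar\sigma s}{\sigma}\Big)+C\kappa Jr\le C\sigma\Big(\frac{\phi(t)}{\sqrt n}+e^{-cn}\Big)+C\kappa Jr .$$

For the first term of $\bar\lambda$ we used $\mathbb E\phi((t'-\bar\sigma s)/\sigma)=\sigma\phi(t')\le e\sigma\phi(t)$. For the second, the bound is immediate if $\sigma\ge1/2$, and otherwise follows by integrating over $s$.

Now $\xi\ge c\gamma\sigma\phi(t)/U$ and $\phi(t)\ge ce^{-U^2/2}$. So some $n=O(U^2/\gamma^2)$ makes the first summand at most $\xi/2$. Choose $\kappa$ as before. $\square$

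These lemmas give the following alternative, on which the algorithm rests. A subscript $B$ denotes conditioning on the slab.

**THEOREM 1.** *There is a constant $\zeta$ such that every tight trial satisfies at least one of the following.*

*(a) Some central slab $B$ has $\mu(B)\ge\zeta r$ and $|\operatorname{Cov}_B(\hat y,z^j)|\ge\zeta$ for some $1\le j\le k$.*

*(b) $\widetilde R(S_w)\le\widetilde R(H)+\gamma A_\gamma(H)$. If $M=1+\gamma/8$, then also $|m_\rho^+-m_\rho^-|<\gamma$.*

PROOF. Suppose first that $|D(H')|>3\xi$ for one of the three halfspaces $H'$ in Lemma 2. The function $\eta-\bar\eta$ is bounded by $2$ and has mean zero on every slab. Hence

$$\Big|\sum_{B\text{ central}}\mu(B)\operatorname{Cov}_B(\hat y,q_B(z))\Big|>\xi ,$$

and some term has absolute value at least $\xi/N$.

By (1) and the finiteness of $\mathcal Q$, $\mathbb E[\mathbf 1_Bq_B(z)^2]$ is at most a constant times $r$. By Cauchy–Schwarz, the term is at most a constant times $\sqrt{r\mu(B)}$. So $\mu(B)$ is at least a constant times $r$. Since also $\mu(B)\le Cr$, the covariance is at least a constant in absolute value. Expanding $q_B$ into monomials gives (a).

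Suppose now that $|D(H')|\le3\xi$ for all three halfspaces. Each layer $\Lambda$ is the difference of two of them, so

$$\big|\mathbb E[\eta\mid\Lambda]-\mathbb E[\bar\eta\mid\Lambda]\big|\le6\xi/\nu\le\gamma/8.\tag{6}$$

If $\rho$ is ambiguous, (2) bounds the excess risk by $3\xi\le\gamma\nu\le\gamma A_\gamma(H)$. Otherwise some layer has $|\mathbb E[\eta\mid\Lambda]|\ge\gamma$. The two layers lie on opposite sides of $\partial H$. So (3), Lemma 1(ii) and (6) give

$$\Gamma\ge\frac1M\mathbb E\big[|\bar\eta|\mathbf 1_{\Lambda^\circ}\big]\ge\frac{\mu(\Lambda)}M\Big(\gamma-\frac\gamma8-\frac\gamma8\Big)\ge3\xi .$$

By (2), $\widetilde R(S_w)\le\widetilde R(H)$.

For the last assertion, let $\Lambda$ be the heavier layer. Conditioned on either layer, a slab $B$ has probability at least $\mu(B\cap\Lambda^\circ)/(M\mu(\Lambda))$. The two conditional distributions on slabs are therefore within total variation $1-(1-\gamma/8)/M\le\gamma/4$. The two means of $\bar\eta$ differ by at most $\gamma/2$, and (6) yields $|m_\rho^+-m_\rho^-|\le3\gamma/4$. $\square$

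*Remark 2.* The proof never needs to know which labels are corrupted. The noise enters only through the two averages $m_\rho^\pm$.

### 4.2 Estimating a Correction by Reweighting

In case (a), we need a vector correlated with $u$. The number of candidates must be independent of $d$ and $r$, since it will be multiplied over $O(\log(1/\epsilon))$ rounds.

**Definition 3 (Reweighting Tensors).** Let $X$ be the projection of $x$ onto $w^\perp$. For a slab $B$, define

$$G(\theta)=\frac{\mathbb E_B[\hat y\,e^{\theta\cdot X}]}{\mathbb E_B[e^{\theta\cdot X}]},\qquad T_j=\nabla^jG(0).$$

Thus $G$ is the mean label under exponential importance weights. Write $T_j[v]=T_j(v,\dots,v)$. The product rule gives

$$\mathbb E_B[\hat y(v\cdot X)^j]=\sum_{i=0}^j\binom ji\,T_i[v]\;\mathbb E_B(v\cdot X)^{j-i},\tag{7}$$

which determines $T_j$ recursively from moments. If $\mu(B)\ge\zeta r$, then (1) bounds $\mathbb E_B|v\cdot X|^j$ by a constant, for all unit $v$ and all $j\le2k$.

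**LEMMA 3.** *If $\mu(B)\ge\zeta r$ and $1\le j\le k$, the restriction of $T_j$ to any $n$-dimensional subspace $V\subseteq w^\perp$ has Frobenius norm at most a constant times $n^{1/4}$.*

PROOF. Let $Y$ be the projection of $X$ onto $V$. For a symmetric tensor $Z$ of order $j$ on $V$, define the polynomial

$$P_Z(p)=\Big\langle Z,\ \nabla_\theta^j\frac{e^{\theta\cdot p}}{\mathbb E_Be^{\theta\cdot Y}}\Big|_{\theta=0}\Big\rangle .$$

For $j\ge1$, we have $\mathbb E_BP_Z(Y)=0$ and $\partial_iP_Z=jP_{Z(e_i,\cdot)}$. Let $\pi_n$ be the Poincaré constant of $Y$ given $B$. By (F1) and (F2), it is at most a constant times $\log(n+1)$. Induction on $j$ gives

$$\mathbb E_BP_Z(Y)^2\le(j!)^2\pi_n^j\|Z\|_F^2 .$$

For $Z=T_j|_V$, we obtain $\|Z\|_F^2=\mathbb E_B[\hat yP_Z(Y)]\le j!\,\pi_n^{j/2}\|Z\|_F$. A fixed power of $\log(n+1)$ is $O(n^{1/4})$, and the lemma follows. $\square$

The bound holds on every subspace. We can therefore halve the dimension repeatedly, using a better bound at each step.

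**THEOREM 2.** *There are constants $n_0$ and $\chi\le1$ and a procedure with the following guarantee. Given a trial, a slab $B$ and $p\in(0,1)$, it returns at most $2kn_0$ unit vectors in $w^\perp$. Its time and sample size are at most a constant times $d^{O(k)}/(rp)$. If $\mu(B)\ge\zeta r$, then with probability at least $1-p$, every unit $u\perp w$ with*

$$\max_{1\le j\le k}|\operatorname{Cov}_B(\hat y,(u\cdot x)^j)|\ge\zeta$$

*satisfies $v\cdot u\ge\chi$ for some returned vector $v$.*

PROOF. The terms with $i\ge1$ in (7) sum to $\operatorname{Cov}_B(\hat y,(v\cdot X)^j)$. So there is a constant $\zeta'\le1$ such that every $u$ in the statement has $|T_i[u]|\ge\zeta'$ for some $1\le i\le k$.

Compute symmetric tensors $\widehat T_i$ from (7), using the empirical moments of the examples that fall in $B$. If there are none, use zero tensors. Each entry of $T_i$ is a polynomial of constant size in moments whose single-example estimates have bounded second moments. By Chebyshev's inequality and a union bound, the stated sample size gives $\|\widehat T_i-T_i\|_F\le\zeta'/4$ for all $i$, with probability $1-p$. On this event, Lemma 3 gives a constant $L$ with

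$$\|\widehat T_i|_V\|_F\le L(\dim V)^{1/4}\quad\text{for all }V.$$

For each $i$, start from $V=w^\perp$. While $n=\dim V>n_0$, consider the linear map $v\mapsto\widehat T_i|_V(v,\cdot,\dots,\cdot)$. Replace $V$ by the span of its top $\lfloor n/2\rfloor$ right singular vectors. At the end, return an orthonormal basis of $V$ and its negatives.

In one step, each discarded singular value is at most $Ln^{1/4}\sqrt{2/n}$. Let $v$ be a vector of norm at most one in the old subspace, and let $v'$ be its projection onto the new one. Replacing one argument at a time gives

$$|\widehat T_i[v]-\widehat T_i[v']|\le\sqrt2\,kL\,n^{-1/4}.$$

The dimensions decrease geometrically, so these errors sum to at most $CkLn_0^{-1/4}$. Choose $n_0$ to make the sum at most $\zeta'/4$.

Let $\Pi$ be the projection onto the final subspace. If $|T_i[u]|\ge\zeta'$, then

$$\zeta'/2\le|\widehat T_i[\Pi u]|\le Ln_0^{1/4}\|\Pi u\| .$$

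Some signed basis vector therefore has inner product at least $\chi=\min\{1,\zeta'/(2Ln_0^{3/4})\}$ with $u$. $\square$

### 4.3 Learning from Inaccurate Supervision in Both Classes

Put $r_{\min}=c\epsilon$, with $c$ sufficiently small. The algorithm builds a forest of trials.

1. The roots are $(\pm e_1,\hat t,\sqrt2)$, where $\hat t$ ranges over a grid of mesh $r_{\min}/2$ in $[-C/\sqrt\alpha,C/\sqrt\alpha]$.
2. At a node $(w,\hat t,r)$ with $r>r_{\min}$, apply Theorem 2 to every central slab, using fresh examples. All children have threshold $\hat t$ and radius $r'=r\sqrt{1-\chi^2/9}$. One child keeps the direction $w$. For each returned $v$, another child has the direction of $w+(\chi r/3)v$.
3. Let $\mathcal L$ be the list of halfspaces $\{w\cdot x\ge\hat t\}$ at the leaves.
4. Draw a fresh sample. At each node, label the slabs that meet $\{|w\cdot x|\le4/\sqrt\epsilon\}$ by majority vote, and label all other slabs negative. Let $\widehat S$ be the classifier of least empirical risk among these.

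We first bound the observed risk of $\widehat S$, with no assumption on the labels.

**THEOREM 3 (EXCESS RISK).** *For all $\alpha,\gamma$ there is $K=K(\alpha,\gamma)$ with the following property. For any log-concave density on $\mathbb R^d$ and arbitrary labels, one can compute, with time and sample size $(d/\epsilon)^K\log^{O(1)}(2/\delta)$, a classifier $\widehat S$ such that with probability at least $1-\delta$,*

$$\widetilde R(\widehat S)\le\widetilde R(H)+\gamma A_\gamma(H)+\epsilon$$

*for every $\alpha$-balanced halfspace $H$. For standard Gaussian instances, the factor $(d/\epsilon)^K$ can be replaced by*

$$d^{\,O(\gamma^{-2}\log(2/(\alpha\gamma)))}\,\epsilon^{-K}.$$

PROOF. A node has at most $1+2kn_0N$ children, and the depth is $O(\chi^{-2}\log(1/\epsilon))$. So the forest has at most $\epsilon^{-K_1}$ nodes, for a constant $K_1$. Take $p=\epsilon^{K_1}/(10N)$. With probability at least $0.8$, the whitening and all calls of Theorem 2 succeed. This event does not depend on $H$, and we condition on it.

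Fix $H$. One of the roots is valid. Consider a valid node that is not a leaf. If it is not tight, the child that keeps $w$ is valid, because $r'\ge r/2$. If it is tight and Theorem 1(a) holds, some returned vector has $v\cdot w^*=\sigma\,v\cdot u\ge\chi r/3$. Since $v\perp w$,

$$\|w+(\chi r/3)v-w^*\|^2\le r^2-2(\chi r/3)^2+(\chi r/3)^2=r'^2 .$$

Normalizing this vector projects it onto the unit ball, and so does not increase its distance to $w^*$. All radii are at least $r_{\min}/2$, so the grid point nearest to $t$ remains accurate enough. This child is therefore valid.

We thus reach either a node satisfying Theorem 1(b), or a valid leaf. At a valid leaf, (5) shows that some union of slabs is within $Cr$ of $H$ in measure. In both cases, some node has

$$\widetilde R(S_w)\le\widetilde R(H)+\gamma A_\gamma(H)+\epsilon/4 .$$

Discarding the outer slabs costs at most $\epsilon/4$, since $\mathbb E(w\cdot x)^2\le3$. Step 4 minimizes empirical risk over a finite class whose size has logarithm at most a constant times $\epsilon^{-3/2}$. By Hoeffding's inequality, polynomially many examples make its cost at most $\epsilon/2$.

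For confidence $1-\delta$, repeat the whitening and the construction $O(\log(2/\delta))$ times, and pool the nodes before Step 4. The dependence on $d$ is $d^{O(k)}$. Lemma 2 with the Gaussian parameters gives the last assertion. $\square$

*Remark 3.* If the flip probability is at most $(1-\gamma)/2$ on one side of $H$, the excess risk is at most $\epsilon$, whatever the labels on the other side. For unrestricted labels, at least a quarter of the labels in an ambiguous layer disagree with $H$. Hence the excess risk is always at most $4\gamma\min\{\mathrm{FP}(H),\mathrm{FN}(H)\}+\epsilon$, where $\mathrm{FP}$ and $\mathrm{FN}$ are the probabilities of the two types of observed error.

The classifier $\widehat S$ may beat $H$ without being close to it. When the labels jump at the boundary, the same search locates $H$ itself.

**THEOREM 4 (RECOVERY AND TRUE RISK).** *Let $\mu$ have a log-concave density. With time and sample size $(d/\epsilon)^K\log^{O(1)}(2/\delta)$, where $K=K(\alpha,\gamma)$, one can compute a list $\mathcal L$ of at most $\epsilon^{-K}\log(2/\delta)$ halfspaces. For any $\alpha$-balanced $H$, each of the following holds with probability at least $1-\delta$.*

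*(i) If $H$ has a $\gamma$-jump, some $H'\in\mathcal L$ has $\mu(H'\triangle H)\le\epsilon/4$.*

*(ii) If, in addition, $H$ gives the true labels, then empirical risk minimization over $\mathcal L$ on*

$$O\big(\epsilon^{-1}(K\log(1/\epsilon)+\log(1/\delta))\big)$$

*accurately labeled examples returns a halfspace of true risk at most $\epsilon$.*

*(iii) If $H$ minimizes $\widetilde R$ among halfspaces and $A_\gamma(H)=0$, then empirical risk minimization over $\mathcal L$ on $O(\epsilon^{-2}\log(|\mathcal L|/\delta))$ noisy examples returns a halfspace of observed risk at most $\widetilde R(H)+\epsilon$.*

PROOF. Run the algorithm with $M=1+\gamma/8$, and pool the lists from $O(\log(2/\delta))$ repetitions. A $\gamma$-jump excludes Theorem 1(b). The preceding proof then produces a valid leaf, and (5) gives (i).

Part (ii) follows from (i), the multiplicative Chernoff bound and a union bound over $\mathcal L$.

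For (iii), removing $\Lambda_\rho^+$ from $H$ changes the observed risk by $m_\rho^+\mu(\Lambda_\rho^+)$. Adding $\Lambda_\rho^-$ changes it by $-m_\rho^-\mu(\Lambda_\rho^-)$. Optimality gives $m_\rho^+\ge0\ge m_\rho^-$. Since no width is ambiguous, $H$ has a $\gamma$-jump. Now apply (i) and Hoeffding's inequality. $\square$

*Remark 4.* Under the one-sided noise of [20], a $\gamma$-jump means that the *average* hardness in each positive layer is at most $1-\gamma/2$. Noisy labels alone cannot then determine $H$. For example, let $x$ be standard Gaussian, and let $\hat y=+1$ exactly when $x_1,x_2\ge0$. Either $\{x_1\ge0\}$ or $\{x_2\ge0\}$ could be the true halfspace, and each has a jump of size one. So a list, or some accurate labels, is necessary.

*Remark 5.* The Bernstein condition [3] for halfspaces requires $\widetilde R(H')-\widetilde R(H)\ge\gamma\mu(H'\triangle H)$ for all halfspaces $H'$. It is normally used to obtain fast statistical rates. For balanced $H$ and log-concave $\mu$, part (iii) shows that it also gives polynomial-time proper learning. For an optimal $H$, the inequality is needed only for its translates in one direction.

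## 5 LOWER BOUND

With Massart noise on both sides of a homogeneous Gaussian halfspace, the running time can be polynomial in $1/\gamma$ [9]. We now show that this fails when only one side is controlled, and that the Gaussian exponent in Theorem 3 is nearly optimal.

A *statistical query* algorithm [13] chooses functions $g(x,\hat y)\in[-1,1]$ and receives their expectations up to a tolerance $\tau$. Our Gaussian algorithm can be run in this model with the same form of complexity bound. It uses only slab probabilities and moments, and the moments can be truncated by (1).

Fix $t\ge0$ and $\gamma\le1/8$, and let $z$ be standard normal. Put

$$\alpha=\Pr[z\ge t],\qquad T=1+t,\qquad W=T^2/\gamma^2=\Theta(\gamma^{-2}\log(2/\alpha)).$$

We first construct noise that hides the boundary from low-degree polynomials.

**LEMMA 4.** *If $W$ exceeds an absolute constant, there are an integer $k\ge cW/\log^2W$ and a function $\psi:\mathbb R\to[-5/8,5/8]$ such that*

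$$\psi\le\gamma\text{ on }(-\infty,t),\qquad\mathbb E[\psi(z)\mathbf 1_{z\ge t}]\ge3\gamma\alpha,$$

*and $\mathbb E[\psi(z)q(z)]=0$ for every polynomial $q$ of degree at most $k$.*

PROOF. It suffices to find $\psi_0$ with $|\psi_0|\le1/2$, with $\psi_0\le0$ on $(-\infty,t)$, and with

$$\mathbb E[\psi_0\mathbf 1_{z\ge t}]\ge4\gamma\alpha,\qquad|\mathbb E[\psi_0q]|\le\gamma\,\mathbb E|q|\quad(\deg q\le k).\tag{8}$$

Indeed, by the Hahn–Banach theorem in $L^1$, the functional $q\mapsto\mathbb E[\psi_0q]$ is then represented by some $\psi_1$ with $|\psi_1|\le\gamma$. We take $\psi=\psi_0-\psi_1$.

Let $L=\lceil2\ln W\rceil$. The estimates below hold for sufficiently large $W$.

**Case 1: $\gamma L>1/25600$.** Here $t^2\ge cW/L^2$ and $\gamma\ge e^{-t^2/8}$. Take $\psi_0=\frac12\mathbf 1_{z\ge t}$ and $k=\lfloor t^2/10\rfloor$. The first part of (8) holds because $\gamma\le1/8$. Gaussian hypercontractivity [18] gives $(\mathbb Eq^2)^{1/2}\le3^k\mathbb E|q|$. As $\alpha\le e^{-t^2/2}$,

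$$|\mathbb E[\psi_0q]|\le\sqrt\alpha\,3^k\,\mathbb E|q|\le e^{-t^2/8}\,\mathbb E|q|\le\gamma\,\mathbb E|q| .$$

**Case 2: $\gamma L\le1/25600$.** Set

$$a=256/\sqrt W,\qquad b=aL^2,\qquad k=\big\lfloor(L/(2e^2b))^2\big\rfloor .$$

Then $b\le1/100$, $L<k\le W$ and $k\ge cW/L^2$.

Let $P_j$ be the Legendre polynomials rescaled to $[t,t+b]$. They are bounded by $1$ there. The standard Legendre polynomial of degree $j$ is bounded by $e^{j\operatorname{arccosh}|x|}$ outside $[-1,1]$ [19], and $\operatorname{arccosh}(1+2/L^2)\le2/L$. So $|P_j|\le e^2$ on $[t-a,t]$ for $j<L$.

Define $v=-1$ on $[t-a,t)$,

$$v=\sum_{j<L}\frac{2j+1}{b}\Big(\int_{t-a}^tP_j\Big)P_j\quad\text{on }[t,t+b],$$

and $v=0$ elsewhere. Then $|v|\le e^2$, and $\int vp\,dz=0$ for all polynomials $p$ of degree less than $L$. Taylor's theorem gives, for smooth $F$,

$$\Big|\int vF\,dz\Big|\le9b\,(eb/L)^L\sup_{|z-t|\le b}|F^{(L)}(z)|.\tag{9}$$

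We take $\psi_0=v/16$ and verify (8).

Let $\mathcal E_n$ consist of the products of $\phi$ with polynomials of degree at most $n$. It is spanned by the first $n+1$ orthonormal Hermite functions. These are bounded by $1$, and are eigenfunctions of $-d^2/dz^2+z^2$ with eigenvalues at most $2n+1$. So for $F\in\mathcal E_n$, in Lebesgue norms,

$$\|F\|_\infty\le\sqrt{n+1}\,\|F\|_2,\qquad\|F\|_2\le\sqrt{n+1}\,\|F\|_1,\qquad\|F'\|_2\le\sqrt{2n+1}\,\|F\|_2 .$$

The second inequality follows from the first and $\|F\|_2^2\le\|F\|_\infty\|F\|_1$. Also $F'\in\mathcal E_{n+1}$. For $F=q\phi$ with $\deg q\le k$, these bounds give $\|F^{(L)}\|_\infty\le2k(4k)^{L/2}\mathbb E|q|$. By (9) and the choice of $k$,

$$|\mathbb E[\psi_0q]|\le2bke^{-L}\,\mathbb E|q|\le W^{-1}\mathbb E|q|\le\gamma\,\mathbb E|q| .$$

For the first part of (8), apply (9) to $F=\phi$. We have $|\phi^{(L)}(z)|\le(|z|+\sqrt L)^L\phi(z)$, because the monic Hermite polynomial equals $\mathbb E(z+iz')^L$ for standard normal $z'$. Moreover, $bT=256\gamma L^2\le L/100$ and $b\sqrt L\le L/100$. Hence

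$$\Big|\int v\phi\Big|\le9aL^2(e/50)^Le^{L/100}\phi(t)\le a\phi(t)/4 .$$

Since $\int_{t-a}^t\phi\ge3a\phi(t)/4$, it follows that $\int_t^\infty v\phi\ge a\phi(t)/2$. The Mills-ratio bound $\phi(t)\ge T\alpha/2$ now gives

$$\mathbb E[\psi_0\mathbf 1_{z\ge t}]\ge aT\alpha/64=4\gamma\alpha .\qquad\square$$

Placing this function in an unknown direction gives the lower bound.

**THEOREM 5 (STATISTICAL QUERY LOWER BOUND).** *Let $t\ge0$ and $\gamma\le1/8$. Suppose $W$ and $d$ exceed absolute constants, and let $k\ge cW/\log^2W$ be as in Lemma 4. Consider standard Gaussian instances and labels such that $\eta\le-\gamma$ outside an unknown halfspace $H=\{u\cdot x\ge t\}$, $\|u\|=1$. In particular, $A_\gamma(H)=0$.*

*Suppose a statistical query algorithm with tolerance $\tau\in[2d^{-k/8},\gamma\alpha/3]$ returns, for every such distribution and with probability $2/3$, a classifier $S$ with $\widetilde R(S)\le\widetilde R(H)+\gamma\alpha/3$. Then it makes at least $\tau^2e^{c\sqrt d}/3-1$ queries.*

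PROOF. A random choice gives a set $\mathcal U$ of at least $e^{c\sqrt d}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. For $u\in\mathcal U$, put $\psi_u(x)=\psi(u\cdot x)$ and $\eta_u=-2\gamma+\psi_u$. By Lemma 4, this is an admissible mean label, and $\mathbb E[\eta_u\mathbf 1_H]\ge\gamma\alpha$.

The Hermite expansion of $\psi$ starts above degree $k$. So $|\mathbb E[\psi_u\psi_{u'}]|\le d^{-k/4}\le\tau^2/2$ for $u\ne u'$. Suppose $|g|\le1$ and $|\mathbb E[g\psi_u]|>\tau$ for $n$ directions. Cauchy–Schwarz applied to a signed sum of the $\psi_u$ gives $n^2\tau^2\le n+n^2\tau^2/2$. Hence $n\le2/\tau^2$.

Fix the random bits of the algorithm, and answer its $Q$ queries according to $\eta\equiv-2\gamma$. A query has the form $g_0(x)+\hat yg_1(x)$ with $|g_1|\le1$. Its answer is valid for $\eta_u$ unless $|\mathbb E[g_1\psi_u]|>\tau$.

So for all but $2(Q+1)/\tau^2$ directions, every answer is valid and the output satisfies $\mathbb E[\psi_u\mathbf 1_S]\le\tau$. For these directions,

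$$\widetilde R(S)-\widetilde R(H)=\mathbb E[\eta_u\mathbf 1_H]-\mathbb E[\eta_u\mathbf 1_S]\ge\gamma\alpha-\tau>\gamma\alpha/3 .$$

Averaging over $u$ and the random bits gives $2(Q+1)/\tau^2\ge2|\mathcal U|/3$. $\square$

*Remark 6.* For Gaussian instances, the optimal statistical query exponent of $d$ thus lies between $cW/\log^2W$ and $CW\log W$. The lower bound already holds when one side obeys a pointwise noise bound, while the upper bound needs only layer averages. Passing from the first assumption to the second costs at most a polylogarithmic factor in this exponent.

## 6 CONCLUSION

We have studied balanced halfspaces under log-concave marginals, with instance-dependent noise in both classes. A constant bias in one boundary layer at each width suffices to match the observed risk in polynomial time. A constant jump between the layers suffices to recover the true halfspace, given a number of accurate labels independent of the dimension. For Gaussian instances, the exponent of the dimension in the first result is nearly optimal among statistical query algorithms.

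Our exponent of $1/\epsilon$ depends on $\alpha$ and $\gamma$, and it remains open whether it can be made absolute. It would also be interesting to find a corresponding layer condition for curved boundaries.
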